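\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\KK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}

\begin{document}
\title{A Short Proof of Fast DFT Computation for Frequency Supports with Few Pivots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a signal of length $N=2^M$ have a known frequency support, and call $r$ a pivot if two of its frequencies differ by an odd multiple of $2^r$. Pochimireddy, Siripuram and Osgood proved that if the pivots smaller than $L$ lie in a given set of $s$ levels, then the sums of the DFT over the residue classes modulo $2^L$ that meet the support can be found from $A=2^s$ samples with $1.5A\log A+A$ arithmetic operations, roots of unity being given. We prove this theorem, with the same samples and constants, by induction on a single identity. The proof needs only Fourier inversion. We also rederive their $O(k\log k)$ bounds for structured supports of size $k$. For supports with bounded doubling and known pivots, a separate argument lowers their bound from $O(k\log^2k)$ to $O(k\log k)$.
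\end{abstract}

\section{Introduction}
\label{sec:intro}
The radix-2 Fast Fourier Transform (FFT) finds the Discrete Fourier Transform (DFT) of a signal of length $N=2^M$ in $O(N\log N)$ operations \cite{CT}. If the DFT is known to vanish outside a set $\JJ$ of $k$ frequencies, there are only $k$ unknowns, and one may hope to pay $O(k\log k)$ instead.

Pochimireddy, Siripuram and Osgood \cite{PSO} related this cost to the \emph{pivots} of $\JJ$, the exponents $r$ for which some difference of two elements of $\JJ$ is an odd multiple of $2^r$. Their main theorem \cite[Theorem~1]{PSO} implies that a support with $s$ known pivots costs about as much as an FFT of length $2^s$, wherever the pivots lie. The full theorem also allows one to use only the first few pivots, and then returns sums of DFT coefficients over residue classes. All the fast algorithms in \cite{PSO} are built on it.

The proof in \cite{PSO} removes the \emph{largest} pivot first, which cuts the set of samples in two. It works with an auxiliary transform of non-uniformly sampled signals. An analysis of aliasing, for the signal and for its shifts, is then needed to interpret this transform and to derive its recursion.

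We remove the \emph{smallest} pivot $r$ first, and use the following observation.
\begin{quote}
Up to one common phase, a time shift by $N/2^{r+1}$ multiplies every frequency component of the signal by $+1$ or by $-1$.
\end{quote}
A sum and a difference therefore separate the signal into two bandlimited signals, neither of which has $r$ as a pivot. These are two smaller instances of the original problem. One induction now gives correctness, the sample locations and the operation count together, with no auxiliary transform and no aliasing analysis.

\section{Problem setup}
\label{sec:setup}
Throughout, $N=2^M$, $\zeta=e^{2\pi i/N}$, and logarithms are to base $2$. The DFT of $f:\Z_N\to\mathbb{C}$ is $\F f(j)=\sum_t f(t)\zeta^{-jt}$. We write $\BB^\JJ$ for the space of signals whose DFT vanishes outside $\JJ\subseteq\Z_N$. By Fourier inversion, these are the signals
\begin{equation}
\label{eq:inversion}
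f(t)=\sum_{j\in\JJ}c_j\zeta^{jt},\qquad c_j=\F f(j)/N .
\end{equation}

\begin{defn}
\emph{(Nodes and weights)} For $0\le L\le M$, the \emph{nodes} of $\JJ$ at level $L$ are its nonempty intersections with the residue classes modulo $2^L$. The \emph{weight} of a node $v$ is
\[
\mu(v,\F f)=\sum_{j\in v}\F f(j).
\]
\end{defn}

\begin{defn}
\emph{(Pivots)} An integer $0\le r<M$ is a \emph{pivot} of $\JJ$ if $j-j'$ is an odd multiple of $2^r$ for some $j,j'\in\JJ$. A set with $s$ pivots and $2^s$ elements is \emph{homogeneous}. A pair $(R,L)$, where $0\le L\le M$ and $R\subseteq\{0,\ldots,L-1\}$, is \emph{admissible} for $\JJ$ if $R$ contains every pivot of $\JJ$ smaller than $L$.
\end{defn}

\begin{defn}
\emph{(Sample locations)} The set $\II_R$ consists of the $2^{|R|}$ subset sums of $\{N/2^{r+1}:r\in R\}$. In particular, $\II_\emptyset=\{0\}$.
\end{defn}

We use the cost model of \cite{PSO}. Arithmetic is exact, each complex operation counts once, and roots of unity and scaling constants are available without charge. The algorithm is given $\JJ$ in binary, the pair $(R,L)$, and sample access to $f$.

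\subsection{Key results}
\begin{enumerate}[(i)]
\item The main contribution is the proof of Theorem~\ref{thm:main} in Section~\ref{sec:main}. This theorem contains \cite[Theorem~1]{PSO} in full, and its proof uses only \eqref{eq:inversion} and the definitions above.
\item For completeness, Section~\ref{sec:dft} deduces the $O(k\log k)$ bounds of \cite{PSO} for balanced supports, and for restricted unions and random subsets inside a known homogeneous set (Theorems~\ref{thm:balanced}, \ref{thm:union} and~\ref{thm:random}). These deductions follow the strategy of \cite{PSO}.
\item When the pivots are known, we obtain $O(k\log k)$ for proper generalized arithmetic progressions of bounded dimension and for sets of bounded doubling (Theorem~\ref{thm:additive}). As in \cite{PSO}, the second case uses the Green--Ruzsa theorem.
\end{enumerate}

\section{Related work}
\label{sec:related}
We know of two earlier proofs. Reddy, Prabhu Tej, Siripuram and Osgood \cite{RTSO} treat spectral sets, which for $N=2^M$ are the homogeneous sets. They obtain a unitary Fourier submatrix from results on convolution idempotents, sort its rows and columns by their pivot digits, and verify three identities between its blocks.

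The general theorem is proved in \cite{PSO}. There, Lemma~1 evaluates the DFT of the indicator of $\II_R$ on $\JJ-\JJ$. A convolution then identifies the weights with the auxiliary transform, called the homogeneity-induced DFT (Hi-DFT). Lemma~2 extends this identification to shifted signals, and Lemma~3 derives a recursion between Hi-DFTs. Identity \eqref{eq:split} below takes the place of these four steps. When unrolled, our recursion has the same butterflies as theirs, up to normalization and ordering. Thus our contribution is the proof; the theorem and the computation are due to \cite{RTSO,PSO}.

The splitting step has well-known precedents. For $\JJ=\Z_N$ it is the decimation-in-frequency step of Gentleman and Sande \cite{GS}, except that we do not demodulate the two halves. Two-tap filters of the form \eqref{eq:split} are also the factors of the adaptive aliasing filters of Kapralov, Velingker and Zandieh \cite{KVZ}, who use one factor for each branching on a path in the tree of residue classes. They isolate one frequency at a time, and obtain $O(k^2\log N)$ for an arbitrary known support. We keep both outputs of every split, so that the work is shared among the frequencies. For related matrix recursions on sets generated by iterated function systems, see Hotchkiss and Weber \cite{HW}.

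\section{Computing the weights}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $(R,L)$ be admissible for $\JJ$, and put $s=|R|$ and $A=2^s$. For every $f\in\BB^\JJ$, the weights $\mu(v,\F f)$ of all nodes $v$ at level $L$ can be computed from the $A$ samples of $f$ on $\II_R$ with at most $1.5A\log A+A$ arithmetic operations.
\end{theorem}

\begin{IEEEproof}
Write $f$ as in \eqref{eq:inversion}. We show by induction on $s$ that the numbers $2^s\sum_{j\in v}c_j$ can be computed from the samples on $\II_R$ with at most $1.5\,s2^s$ operations. Multiplying the samples by $N/A$ beforehand, at a cost of $A$ operations, turns these numbers into the weights.

If $\JJ$ is empty, there is nothing to compute. If $s=0$, then $\JJ$ has no pivot smaller than $L$. So $\JJ$ is the only node, and the required number is $f(0)$.

Otherwise let $r=\min R$, $R'=R\setminus\{r\}$ and $a=N/2^{r+1}$, and fix $j_0\in\JJ$. No pivot is smaller than $r$, so $2^r$ divides $j-j_0$ for every $j\in\JJ$, and
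\[
\zeta^{(j-j_0)a}=(-1)^{(j-j_0)/2^r}.
\]
Split $\JJ$ into $\JJ_+$ and $\JJ_-$ according to this sign. Then \eqref{eq:inversion} gives
\begin{equation}
\label{eq:split}
f_\pm(t):=f(t)\pm\zeta^{-j_0a}f(t+a)=\sum_{j\in\JJ_\pm}2c_j\zeta^{jt}.
\end{equation}
Since $\II_R=\II_{R'}\cup(\II_{R'}+a)$, we get both $f_+$ and $f_-$ on $\II_{R'}$ with one multiplication, one addition and one subtraction per point.

Each of $\JJ_+$ and $\JJ_-$ is the part of $\JJ$ in one residue class modulo $2^{r+1}$. Hence neither has $r$ as a pivot, and $(R',L)$ is admissible for both. Because $r+1\le L$, their nodes at level $L$ are together exactly those of $\JJ$. The induction hypothesis, applied to $f_+$ and $f_-$, therefore yields $2^{s-1}\sum_{j\in v}2c_j$ for every node $v$. The total cost is at most
\[
3\cdot2^{s-1}+2\cdot1.5\,(s-1)2^{s-1}=1.5\,s2^s,
\]
as required.
\end{IEEEproof}

Each split is decided by bit $r$ of the indices, so sorting the elements of $\JJ$ into nodes takes $s|\JJ|$ bit inspections.

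\subsection{The original formulation}
In \cite{PSO}, $\JJ$ is called \emph{$(r_1,\ldots,r_p)$-part-homogeneous}, for $r_1<\cdots<r_p$, if all its pivots up to $r_p$ occur in this list. Set $r_0=-1$. For $0\le n\le p$, the nodes at \emph{height} $n$ in the tree truncated at level $r_p+1$ are, as subsets of $\JJ$, the nodes at level $r_{p-n}+1$. Theorem~1 of \cite{PSO} states that their weights can be computed from $A=2^{p-n}$ samples with $1.5A\log A+A$ operations. This is Theorem~\ref{thm:main} with
\[
R=\{r_1,\ldots,r_{p-n}\},\qquad L=r_{p-n}+1 .
\]

That theorem is also phrased in terms of the Hi-DFT, whose value at $j\in\JJ$ is $\sum_{t\in\II_R}f(t)\zeta^{-jt}$. This version can be read off from the proof. For $j\in\JJ_\pm$, the coefficient $\pm\zeta^{-j_0a}$ in \eqref{eq:split} equals $\zeta^{-ja}$. Thus each step on the branch containing $j$ replaces the current signal $g(t)$ by $g(t)+\zeta^{-ja}g(t+a)$. Composing the $s$ steps and setting $t=0$ gives
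\[
\sum_{t\in\II_R}f(t)\zeta^{-jt}=\frac AN\,\mu(v,\F f)\qquad\text{for }j\in v .
\]
So the recursion, run on the unscaled samples, outputs the Hi-DFT.

Taking $L=M$ makes every node a singleton, and we have the following.

\begin{corollary}
\label{cor:pivots}
If $\JJ$ has $s$ pivots and these are known, then the DFT of any $f\in\BB^\JJ$ can be computed with $(1.5s+1)2^s$ operations. For a homogeneous set of size $k$, this is $1.5k\log k+k$.
\end{corollary}

\subsection{An example}
Take $N=64$ and the set $\JJ=\{3,17,25,27,35\}$ from \cite{PSO}. Its pivots are $1$, $3$ and $5$, so $R=\{1,3\}$ and $L=4$ form an admissible pair, with $\II_R=\{0,4,16,20\}$. The first split, with $j_0=17$, gives $f_\pm(t)=f(t)\mp if(t+16)$. These signals have frequencies in $\{17,25\}$ and $\{3,27,35\}$ respectively, and we evaluate them at $t=0$ and $t=4$. The second split gives
\begin{align*}
f_+(0)+\zeta^{-4}f_+(4)&=4c_{17}, & f_-(0)+\zeta^{-12}f_-(4)&=4(c_3+c_{35}),\\
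f_+(0)-\zeta^{-4}f_+(4)&=4c_{25}, & f_-(0)-\zeta^{-12}f_-(4)&=4c_{27}.
\end{align*}
These are the four weights divided by $16$, obtained with $12$ operations.

\section{From weights to the DFT}
\label{sec:dft}
We now pass from Theorem~\ref{thm:main} to the families of supports studied in \cite{PSO}. The bounds are asymptotic as $k\to\infty$, with implied constants independent of $N$. The proofs not given here are in the Appendix.

A node with several elements is resolved by repeating the computation on shifts of $f$. This is the shift-and-sample method of \cite[Lemma~4]{PSO}.

\begin{lemma}
\label{lem:shift}
Let $(R,L)$ be admissible for $\JJ$, with $|R|=s$, and suppose that every node at level $L$ has at most $m$ elements. Then the DFT of any $f\in\BB^\JJ$ can be computed with $O(2^sm(s+m))$ operations.
\end{lemma}

\subsection{Supports with few pivots}
With $s\le\log k+O(1)$ and $m=O(1)$, Lemma~\ref{lem:shift} immediately gives the result on balanced supports \cite[Theorem~2]{PSO}.

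\begin{theorem}
\label{thm:balanced}
Fix constants $\alpha_1,\alpha_2$. Suppose that $|\JJ|=k$, that an admissible pair $(R,L)$ with $|R|\le\log k+\alpha_1$ is known, and that every node at level $L$ has at most $\alpha_2$ elements. Then the DFT of any $f\in\BB^\JJ$ can be computed with $O(k\log k)$ operations.
\end{theorem}

Additive structure forces a support to have few pivots. A \emph{generalized arithmetic progression} (GAP) of dimension $d$ and volume $V=N_1\cdots N_d$ is a set
\[
\{b+n_1g_1+\cdots+n_dg_d:\ 0\le n_h<N_h\}\subseteq\Z_N .
\]
It is \emph{proper} if it has $V$ elements.

\begin{lemma}
\label{lem:gap}
If $\JJ$ lies in a GAP of dimension $d$ and volume $V$, then its number of pivots $s$ satisfies $2^s\le2^d\,d!\,V$.
\end{lemma}

This removes a factor of $\log k$ from \cite[Lemma~5 and Theorem~3]{PSO}. As in those results, finding the pivots is treated as preprocessing.

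\begin{theorem}
\label{thm:additive}
Fix constants $d$ and $C$. Let $\JJ$ have size $k$ and known pivots. If $\JJ$ is a proper GAP of dimension $d$, or if $|\JJ+\JJ|\le Ck$, then the DFT of any $f\in\BB^\JJ$ can be computed with $O(k\log k)$ operations.
\end{theorem}

\subsection{Unions and random subsets of homogeneous sets}
Let $\KK\subseteq\Z_N$ be homogeneous, with known pivots $l_1<\cdots<l_p$. For large $k\le2^p$, we use the parameters chosen in \cite{PSO}:
\begin{equation}
\label{eq:choice}
s=\left\lfloor\log\frac{k}{\log k}\right\rfloor,\qquad R=\{l_1,\ldots,l_s\},\qquad L=l_s+1 .
\end{equation}
The pair $(R,L)$ is admissible for every subset of $\KK$, and $\log k\le k/2^s<2\log k$. Lemma~\ref{lem:shift} therefore gives a cost of $O(k\log k)$ whenever the nodes at level $L$ have $O(\log k)$ elements. This happens in the next two cases \cite[Theorems~4 and~5]{PSO}.

\begin{theorem}
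\label{thm:union}
Fix constants $\alpha$ and $C$. Let $\JJ\subseteq\KK$ have size $k$, and let $q\le\log k+\alpha$. Suppose that $\JJ=\JJ_0\cup\cdots\cup\JJ_q$, where $\JJ_h$ is a union of at most $C$ homogeneous sets with pivots $l_1,\ldots,l_h$. Then the DFT of any $f\in\BB^\JJ$ can be computed with $O(k\log k)$ operations.
\end{theorem}

\begin{theorem}
\label{thm:random}
Form $\JJ$ by keeping each element of $\KK$ independently with probability $k/|\KK|$. With probability tending to $1$ as $k\to\infty$, the DFT of every $f\in\BB^\JJ$ can be computed with $O(k\log k)$ operations.
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}
Splitting at the smallest pivot turns a bandlimited signal into two bandlimited signals with fewer pivots, at three operations per pair of samples. This fact alone proves the main theorem of \cite{PSO}, with its sampling pattern and constants, and the relation between the Hi-DFT and the weights follows as a by-product. We have not addressed the cost of finding the pivots, or whether $O(k\log k)$ operations suffice for every known support of size $k$.

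\appendix
\subsection{Proof of Lemma \ref{lem:shift}}
For $0\le u<m$, the signal $t\mapsto f(t+u)$ lies in $\BB^\JJ$ and has DFT $\F f(j)\zeta^{ju}$. Applying Theorem~\ref{thm:main} to these signals costs $O(2^sm(s+1))$ and gives, for each node $v$, the numbers
\[
y_u=\sum_{j\in v}\F f(j)\zeta^{ju},\qquad 0\le u<m .
\]
For $j\in v$, let $Q_j(z)=\prod_{j'\in v\setminus\{j\}}(z-\zeta^{j'})=\sum_u b_{ju}z^u$. Then
\[
\sum_u b_{ju}y_u=Q_j(\zeta^j)\,\F f(j),\qquad Q_j(\zeta^j)\ne0 .
\]
Expanding $\prod_{j\in v}(z-\zeta^j)$ costs $O(m^2)$. Each $Q_j$ is then found by dividing by $z-\zeta^j$, so each $\F f(j)$ costs a further $O(m)$. The recursion in Theorem~\ref{thm:main} ends in at most $2^s$ nodes, and the bound follows.\hfill\IEEEQEDhere

\subsection{Proof of Lemma \ref{lem:gap}}
We bound the length of an increasing chain of lattices by a determinant, a device familiar from incremental lattice algorithms \cite{HV}. Distinct subset sums are also used in the proof of \cite[Lemma~5]{PSO}, where they are counted inside an iterated sumset.

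Define $\phi:\Z^d\to\Z_N$ by $\phi(n)=\sum_h n_hg_h$, and list the pivots in decreasing order, $\rho_1>\cdots>\rho_s$. For each $u$, choose $x_u\in\Z^d$ such that $\phi(x_u)$ is an odd multiple of $2^{\rho_u}$ and, for every $h$, the $h$th coordinate of $x_u$ has absolute value less than $N_h$. The elements $\phi(x_1),\ldots,\phi(x_{u-1})$ are multiples of $2^{\rho_u+1}$, so
\begin{equation}
\label{eq:chain}
x_u\notin\Z x_1+\cdots+\Z x_{u-1}.
\end{equation}

Call $x_u$ \emph{new} if it is outside the rational span of $x_1,\ldots,x_{u-1}$, and \emph{old} otherwise. The new vectors are linearly independent, so at least $s-d$ vectors are old. Complete the new vectors to a basis of $\mathbb{Q}^d$ with standard unit vectors, and let $Y\subseteq\Z^d$ be the lattice generated by this basis. Expanding its determinant gives $|\Z^d/Y|\le d!\,V$.

It remains to show that the subset sums of the old vectors are distinct modulo $Y$, since then $2^{s-d}\le d!\,V$. If they are not, some nonempty sum $y$ of distinct old vectors, with signs $\pm1$, lies in $Y$. Let $x_u$ be the term of largest index. Every old vector is in the rational span of the new vectors before it, so $y$ is a rational combination of new vectors of index less than $u$. As $y\in Y$ and coordinates in a basis are unique, the coefficients are integers. Solving for $x_u$ contradicts \eqref{eq:chain}.\hfill\IEEEQEDhere

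\subsection{Proof of Theorem \ref{thm:additive}}
In both cases $\JJ$ lies in a GAP of bounded dimension and volume $O(k)$. In the first case this is the hypothesis. In the second we use \cite[Theorem~1.1]{GR}: a finite subset $\JJ$ of an abelian group with $|\JJ+\JJ|\le C|\JJ|$ lies in $P+H$, where $H$ is a subgroup, $P$ is a proper GAP of dimension at most $C_1$, and $|P||H|\le C_2|\JJ|$, with $C_1$ and $C_2$ depending only on $C$. A subgroup of $\Z_N$ is cyclic, so $P+H$ is a GAP of dimension at most $C_1+1$ and volume $|P||H|$.

Lemma~\ref{lem:gap} now gives $2^s=O(k)$, and Corollary~\ref{cor:pivots} finishes the proof.\hfill\IEEEQEDhere

\subsection{Proof of Theorem \ref{thm:union}}
The lowest bit in which two elements of a set differ is a pivot of that set. Hence a set with at most $n$ pivots has at most $2^n$ elements. Also, a subset of one residue class modulo $2^L$ has no pivot smaller than $L$.

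With the parameters \eqref{eq:choice}, such a class therefore contains at most $\max(1,2^{h-s})$ elements of a set with pivots $l_1,\ldots,l_h$. So each node of $\JJ$ at level $L$ has size at most
\[
C\sum_{h=0}^{q}\left(1+2^{h-s}\right)\le C(q+1)+C\,2^{\alpha+1}\frac{k}{2^s}=O(\log k),
\]
and Lemma~\ref{lem:shift} applies.\hfill\IEEEQEDhere

\subsection{Proof of Theorem \ref{thm:random}}
Use \eqref{eq:choice} again. The set $\KK$ has $2^p$ elements and at most $2^s$ nodes at level $L$. By the preceding proof, each node has at most $2^{p-s}$ elements. Put $m=\lceil12\log k\rceil$. The probability that some node keeps $m$ or more elements is at most
\[
2^s\binom{2^{p-s}}{m}\left(\frac{k}{2^p}\right)^m\le k\left(\frac{ek}{2^sm}\right)^m\le k\left(\frac e6\right)^m\le k^{-11}.
\]
Outside this event, Lemma~\ref{lem:shift} applies with $m=O(\log k)$.\hfill\IEEEQEDhere

\end{document}
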